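# Sample Complexities for Learning Block Structure in Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how well the subgraph induced by $n$ vertices, sampled without replacement, represents all the ways of dividing a graph into $k$ blocks. We prove that every partition of the sample extends to the whole graph with block sizes and edge densities that change by $O(\sqrt{k/n}\,\log k)$ in total. Conversely, every partition of the graph has an equally close counterpart in the sample. The graph is arbitrary, and the same rate holds for hypergraphs of any fixed arity. It follows that $O(k\log^2k/\varepsilon^2)$ vertices suffice to estimate, simultaneously and to within $\varepsilon$, the distances to all partition properties with $k$ parts. We also show that testing a single such property can require $\Omega(k/(\varepsilon^2\log k))$ vertices. This determines the sample complexity of the general partition problem of Goldreich, Goldwasser and Ron, up to constants in $\varepsilon$ and up to logarithmic factors in $k$. The previous bound was $\mathrm{poly}(k/\varepsilon)$.

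## 1 Introduction

Dividing the vertices of a network into a few blocks is a basic operation of unsupervised learning. The result is usually summarized by the sizes of the blocks and the edge densities between them. Most clustering criteria, including cut values, modularity and the fit of a stochastic blockmodel, depend on the partition only through this summary.

Often only a sample of the vertices is observed, and one would like to know whether structure found in the sample is present in the population. The usual uniform convergence argument does not apply. A clustering algorithm may choose any of the $k^n$ labelings of the sample, so its hypothesis class shatters every set.

Goldreich, Goldwasser and Ron (1998) showed that a sample of size independent of the graph is nevertheless enough. Their *general partition problem* asks whether a graph has a partition into $k$ blocks with sizes and densities in prescribed ranges, or is $\varepsilon$-far from having one. They used $(k/\varepsilon)^{O(k)}$ vertices, which Shapira and Stagni (2024) reduced to $\mathrm{poly}(k/\varepsilon)$. To our knowledge, the correct exponents of $k$ and $\varepsilon$ have remained unknown.

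In this paper we determine both exponents. The worst-case number of vertices needed lies between
$$
c\,\frac{k}{\varepsilon^2\log k}\qquad\text{and}\qquad C\,\frac{k\log^2k}{\varepsilon^2}.
$$
The upper bound comes from a generalization bound that holds for all partitions at once. It is nearly linear in $k$, although a summary has about $k^2$ entries, or about $k^r$ for an $r$-uniform hypergraph.

The proof has two parts. A deterministic argument shows that the set of attainable summaries is stable under a change of the vertex distribution, when that change is measured on maxima of $k$ linear functions. A chaining argument then bounds the resulting empirical process without any factor of $\log n$.

## 2 The Partition Problem and State of the Art

Fix integers $r,k\ge2$ and a set $V$ of $N$ vertices. Let $W\colon V^r\to[0,1]$ be symmetric and equal to zero whenever two of its arguments coincide. If $W$ takes values in $\{0,1\}$, it is an $r$-uniform hypergraph, and for $r=2$ it is a graph. The sample $S$ is a uniformly random $n$-element subset of $V$, and the learner sees the restriction of $W$ to $S^r$.

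We write $P_R$ for the uniform distribution on $R\subseteq V$, and $P=P_V$. The letters $c,C$ denote positive absolute constants, and $C_r$ depends only on $r$. Their values may change from line to line.

The *profile* of a labeling $\sigma\colon R\to[k]$ is the pair $\Pi(\sigma)=(\alpha(\sigma),\beta(\sigma))$, where
$$
\alpha_a(\sigma)=\frac{|\sigma^{-1}(a)|}{|R|},\qquad
\beta_{a_1\dots a_r}(\sigma)=\frac1{|R|^r}\sum_{x\in R^r}W(x)\prod_{i=1}^r\mathbf 1\{\sigma(x_i)=a_i\}.
$$
We compare profiles in two norms. The first is the sum $\|\cdot\|_1$ of the absolute values of all entries. For the second, given a probability vector $\alpha$, put $\omega_a=\alpha_a+1/k$ and define, for an array $M$ of order $s$,
$$
\|M\|_\alpha^2=\sum_{a_1,\dots,a_s}\frac{M_{a_1\dots a_s}^2}{\omega_{a_1}\cdots\omega_{a_s}}.
$$
For a pair of arrays we add the two squared norms. When all blocks have the same size, $\|\beta-\beta'\|_\alpha^2$ equals $2^{-r}$ times the mean squared difference between the $k^r$ block densities. Since $\sum_a\omega_a=2$, the Cauchy–Schwarz inequality gives
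$$
\|\Pi-\Pi'\|_1\le\sqrt{2+2^r}\;\|\Pi-\Pi'\|_\alpha. \tag{1}
$$

A *$k$-block property* is specified by an arbitrary set $\mathcal Q$ of profiles. A hypergraph has the property if some labeling of $V$ has its profile in $\mathcal Q$. The *partition properties* of Goldreich et al. (1998) are those in which $r=2$ and $\mathcal Q$ is given by upper and lower bounds on the entries of the profile. The relative density constraints of Nakar and Ron (2018) also define $k$-block properties.

The distance between two hypergraphs is $N^{-r}\sum_x|W(x)-W'(x)|$. We write $\mathrm{dist}(W,\mathcal Q)$ for the distance from $W$ to the nearest hypergraph on $V$ with the property, and assume that one exists. An *$\varepsilon$-tester* knows $N$, sees the sample, and distinguishes $\mathrm{dist}(W,\mathcal Q)=0$ from $\mathrm{dist}(W,\mathcal Q)\ge\varepsilon$ with probability at least $2/3$.

### 2.1 State of the Art and Related Work

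Partition properties are surveyed by Gishboliner and Shapira (2025, Section 2). The best general bound recorded there is the $\mathrm{poly}(k/\varepsilon)$ bound of Shapira and Stagni (2024), who also showed that a polynomial dependence on $k$ is necessary. Fischer, Matsliah and Shapira (2010) proved testability of hypergraph partition problems. Blais and Seth (2024) obtained $\widetilde O(k/\varepsilon)$ for hereditary partition properties, such as colorability. Those properties allow neither size constraints nor densities strictly between zero and one. Carenini and Seth (2026) convert testers into distance estimators at a polynomial loss.

More is known about optimizing one linear function of the profile. For Max-Cut and dense constraint satisfaction problems, Alon et al. (2003) obtained $\widetilde O(\varepsilon^{-4})$ vertices. Rudelson and Vershynin (2007) and Mathieu and Schudy (2008) obtained $O(\varepsilon^{-4})$ for Max-Cut. Bei and Wu (2026) recently reached $O(\varepsilon^{-2})$ for fixed arity and alphabet; see also Bender and Krauthgamer (2026) and He (2026) for Max-Cut. Linear objectives, however, determine only the convex hull of the set of profiles. That set is not convex, and the partition problem asks about the set itself.

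In the theory of graph limits, profiles are called quotients, and Borgs et al. (2012) characterized graph convergence by convergence of the sets of quotients. In statistics, Choi and Wolfe (2014) used support functions to prove $n^{-1/4}$ rates for misspecified blockmodels of bipartite arrays. Choi (2017) showed that co-clusters of a bipartite sample extend to the population at a rate close to $n^{-1/2}$. In the bipartite case one can fix the labels on one side, after which the attainable profiles form a convex set. In a general graph, each label appears on both sides.

## 3 Uniform Generalization Bounds for Partitions

We measure the quality of a sample in both directions. With $\sigma$ ranging over labelings of $S$ and $\tau$ over labelings of $V$, let
$$
\mathrm{Up}(S)=\max_\sigma\ \min_{\tau:\ \tau|_S=\sigma}\|\Pi(\tau)-\Pi(\sigma)\|_{\alpha(\sigma)},\qquad
\mathrm{Down}(S)=\max_\tau\ \min_\sigma\|\Pi(\sigma)-\Pi(\tau)\|_{\alpha(\tau)}.
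$$
The first quantity is small if the sample shows no spurious structure. The second is small if it misses none.

### 3.1 The New Bounds

**Theorem 1 (Bound in the weighted Euclidean norm).** *For every $W$ and all $k\le n\le N$,*
$$
\mathbb E\big[\mathrm{Up}(S)+\mathrm{Down}(S)\big]\le C_r\sqrt{\frac{k\log^2k}{n}}.
$$

**Theorem 2 (High-probability bound in total error).** *Let $1\le n\le N$ and $\delta\in(0,1)$, and put*
$$
\varepsilon_n=C_r\sqrt{\frac{k\log^2k+\log(1/\delta)}{n}}.
$$
*With probability at least $1-\delta$, both of the following hold.*

1. *Every $\sigma\colon S\to[k]$ has an extension $\tau\colon V\to[k]$ with $\|\Pi(\tau)-\Pi(\sigma)\|_1\le\varepsilon_n$.*
2. *For every $\tau\colon V\to[k]$ there is a $\sigma\colon S\to[k]$ with $\|\Pi(\sigma)-\Pi(\tau)\|_1\le\varepsilon_n$.*

### 3.2 Discussion

Both theorems hold at every sampling fraction $n/N$. For fixed $k$ their rate is $n^{-1/2}$, which is already necessary for estimating the edge density of a large graph. In Section 4.1 we show that the dependence on $k$ is also optimal up to logarithms.

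In the second part of Theorem 2 one cannot simply restrict $\tau$ to $S$, because $\tau$ may depend on $S$. One could fix a net of population profiles in advance and restrict one labeling for each point of the net. But the standard net has logarithmic size of order $k^r\log(1/\varepsilon)$, so a union bound would require more than $k^r/\varepsilon^2$ vertices. Our proof treats both directions by the same construction and never discretizes the set of profiles.

### 3.3 Proof Sketch

The detailed proofs are in Appendix B. They work with fractional labelings, that is, with probability measures on $V\times[k]$.

**Step 1.** Suppose we add a small amount of new vertex mass to a labeled measure. To first order, the change in the profile is linear in the labels given to the new mass. A separation argument finds labels that make this change small. The error is the discrepancy between the old and new vertex distributions on maxima of $k$ linear functions.

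**Step 2.** We repeat Step 1 until the desired vertex distribution is reached. The discrepancy shrinks in proportion to the remaining weight of the original distribution, so the errors are summable.

**Step 3.** The functions in Step 1 depend on the sample. We rebuild them from a random half of it and evaluate them on the other half. This leaves an ordinary empirical process under sampling without replacement.

**Step 4.** We split the features of the vertices into $\mathrm{poly}(k)$ principal directions and a remainder. Chaining on the first part involves only $O(\log k)$ scales. Gaussian concentration controls the remainder.

**Step 5.** Independent rounding turns the fractional labeling into a partition.

The use of support functions in Step 1 follows Choi and Wolfe (2014) and Choi (2017), and resembles the approachability argument of Blackwell (1956). Step 2 is a fractional, vector-valued relative of the greedy labeling of Mathieu and Schudy (2008).

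## 4 Sample Complexity Bounds for Clustering and Testing

We begin with an excess risk bound that covers all Lipschitz clustering criteria simultaneously.

**Corollary 3.** *On the event of Theorem 2, let $\Phi$ be any function of profiles that is $L$-Lipschitz for $\|\cdot\|_1$. Let $\Phi_S^*$ and $\Phi_V^*$ be its minima over labelings of $S$ and of $V$. Then $|\Phi_S^*-\Phi_V^*|\le L\varepsilon_n$, and every labeling $\sigma$ of $S$ has an extension $\tau$ with*
$$
\Phi(\Pi(\tau))-\Phi_V^*\le\Phi(\Pi(\sigma))-\Phi_S^*+2L\varepsilon_n .
$$

*Proof.* The first part of Theorem 2 gives $\Phi(\Pi(\tau))\le\Phi(\Pi(\sigma))+L\varepsilon_n$, and hence $\Phi_V^*\le\Phi_S^*+L\varepsilon_n$. The second part gives $\Phi_S^*\le\Phi_V^*+L\varepsilon_n$. ∎

For example, the squared error of the best blockwise constant fit to a graph is $\sum_{a,b}\big(\beta_{ab}-\beta_{ab}^2/(\alpha_a\alpha_b)\big)$. This criterion is $2$-Lipschitz, because both partial derivatives of $x-x^2/y$ are at most $1$ in absolute value when $0\le x\le y$.

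### 4.1 Bounds for Partition Properties

Let $\mathcal Q_N$ consist of the elements of $\mathcal Q$ that are profiles of some labeled hypergraph on $N$ vertices. Define the estimator
$$
\widehat D(\mathcal Q)=\min_{\sigma\colon S\to[k]}\ \min_{(\alpha',\beta')\in\mathcal Q_N}\Big(r\|\alpha(\sigma)-\alpha'\|_1+\|\beta(\sigma)-\beta'\|_1\Big).
$$

**Theorem 4 (Upper bound).** *Let $W$ be an $r$-uniform hypergraph and let $n\ge C_r\big(k\log^2k+\log(1/\delta)\big)/\varepsilon^2$. With probability at least $1-\delta$,*
$$
\big|\widehat D(\mathcal Q)-\mathrm{dist}(W,\mathcal Q)\big|\le\varepsilon\qquad\text{for all $k$-block properties }\mathcal Q.
$$
*In particular, every partition property with $k$ parts has an $\varepsilon$-tester that samples $O(k\log^2k/\varepsilon^2)$ vertices.*

**Theorem 5 (Lower bound).** *There is an absolute constant $c>0$ with the following property. For all $k\ge1/c$ and $0<\varepsilon\le c$, there is a graph partition property with at most $k$ parts for which every $\varepsilon$-tester valid for all $N$ must sample at least $ck/(\varepsilon^2\log k)$ vertices.*

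The property in Theorem 5 depends on $k$ and $\varepsilon$. It only bounds block sizes from above and forbids edges between certain blocks, so it belongs to the original class of Goldreich et al. Thus estimating the distances to all $k$-block properties costs at most $O(\log^3k)$ times as many vertices as testing the hardest partition property.

**Proof sketch.** With $V$ in place of $S$, the expression defining $\widehat D$ equals the distance exactly. Theorem 4 therefore follows from Corollary 3. For Theorem 5 we encode a distribution as the class sizes of a blow-up of the inner product graph over $\mathbb F_2$. Distance from uniformity then becomes distance from a partition property. Both proofs are in Appendix C. ∎

## 5 Conclusion

A sample of $\widetilde O(k)/\varepsilon^2$ vertices represents all $k$-block structure of a graph or hypergraph of fixed arity to accuracy $\varepsilon$. For graphs, nearly as many are needed to test a single partition property.

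A factor of $\log^3k$ remains between our upper and lower bounds. The results count sampled vertices and do not determine the optimal number of edge queries. They also do not address running time: the estimator minimizes over all labelings of the sample, and our construction of an extension reads the whole graph.

## Appendix A. Results from the Literature

We use symmetrization, Gaussian concentration, and the Efron–Stein and bounded differences inequalities in their standard forms (Boucheron et al., 2013). We also need the following three results.

**Theorem 6 (Sampling without replacement).** *Let $A$ be a uniformly random $m$-subset of a finite set $R$, and let $X_1,\dots,X_m$ be independent with law $P_R$.*

*(a) (Hoeffding, 1963; for suprema, Tolstikhin et al., 2014, Lemma 3.) For every bounded class $\mathcal F$ of functions on $R$,*
$$
\mathbb E\sup_{f\in\mathcal F}\Big|\sum_{x\in A}\big(f(x)-P_Rf\big)\Big|\le\mathbb E\sup_{f\in\mathcal F}\Big|\sum_{i=1}^m\big(f(X_i)-P_Rf\big)\Big|.
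$$

*(b) (See El-Yaniv and Pechyony, 2009.) If exchanging one element of $A$ changes $g(A)$ by at most $b$, then $\mathbb P\{g(A)-\mathbb Eg(A)\ge s\}\le\exp(-cs^2/(mb^2))$ for all $s\ge0$.*

Put $N_0=1$ and $N_j=2^{2^j}$ for $j\ge1$. For a pseudometric space $(T,d)$, let $e_j(T,d)$ be the infimum of the radii for which $N_j$ balls cover $T$. An increasing sequence of partitions $(\mathcal A_j)$ of $T$ is *admissible* if $|\mathcal A_j|\le N_j$. Writing $A_j(t)$ for the cell that contains $t$, define
$$
\gamma_2(T,d)=\inf_{(\mathcal A_j)}\ \sup_{t\in T}\ \sum_{j\ge0}2^{j/2}\operatorname{diam}A_j(t).
$$

**Theorem 7 (Generic chaining).**

*(a) (Talagrand, 2005, Chapters 1 and 2.) The expected supremum of a centered Gaussian process with canonical metric $d$ lies between $c\gamma_2(T,d)$ and $C\gamma_2(T,d)$. Moreover, $\gamma_2(T,d_1+d_2)\le C\gamma_2(T,d_1)+C\gamma_2(T,d_2)$. For any sets $T_j\subseteq T$ with $|T_j|\le N_j$, one has $\gamma_2(T,d)\le C\sup_t\sum_j2^{j/2}d(t,T_j)$.*

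*Now let $T$ be a Euclidean unit ball, and let $d$ be induced by any norm $|\!|\!|\cdot|\!|\!|$.*

*(b) (Dual Sudakov inequality; Pajor and Tomczak-Jaegermann, 1986.) If $G$ is a standard Gaussian vector, then $\sup_j2^{j/2}e_j(T,d)\le C\,\mathbb E|\!|\!|G|\!|\!|$.*

*(c) (Talagrand, 2005, Section 3.1, the theorem on $p$-convex balls with $p=2$.) There is an admissible sequence with*
$$
\sup_{t\in T}\Big(\sum_{j\ge0}2^j\operatorname{diam}^2A_j(t)\Big)^{1/2}\le C\sup_j2^{j/2}e_j(T,d).
$$

For a distribution $p$ on $q$ points, let $\mathrm{tv}(p)=\sum_i(p_i-1/q)_+$ be its total variation distance from the uniform distribution. The next statement is a special case of the lower bound for tolerant uniformity testing.

**Theorem 8 (Canonne et al., 2022).** *There is an absolute constant $c>0$ such that, for $q\ge1/c$ and $0<\gamma\le c$, distinguishing $\mathrm{tv}(p)\le\gamma$ from $\mathrm{tv}(p)\ge4\gamma$ with probability at least $4/5$ requires at least $cq/(\gamma^2\log q)$ independent samples from $p$.*

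## Appendix B. Proofs for Section 3

### B.1 Maxima of linear functions

Let $\rho$ be a measure on a finite set $Y$, and write $|\cdot|$ for the Euclidean norm on $\mathbb R^k$. Let $\mathcal U_K(\rho)$ be the set of maps $u=(u_1,\dots,u_k)\colon Y\to\mathbb R^k$ of the form
$$
u(y)=\sum_{b=1}^Kw_b(y)v_b,\qquad |v_b|\le1,\qquad\int\Big(\sum_b|w_b|\Big)^2d\rho\le1 .
$$
Both the vectors $v_b\in\mathbb R^k$ and the real functions $w_b$ may vary with $u$. Every such map satisfies $\int|u|^2d\rho\le1$.

**Lemma 9.** *Let $\psi_1,\dots,\psi_m$ lie in the unit ball of $L^2(\rho)$, and let $g_1,\dots,g_m$ be independent standard Gaussians. Then*
$$
\mathbb E\sup_{u\in\mathcal U_K(\rho)}\sum_{i=1}^mg_i\max_{a\in[k]}\langle\psi_i,u_a\rangle\le C\sqrt{m\,\log k\,\log(kK)}.
$$

The vector contraction inequality of Maurer (2016) gives $C\sqrt{mk}$ here. The covering argument of Foster and Rakhlin (2019) introduces powers of $\log m$. We avoid those by using the restriction to $K$ directions.

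*Proof.* The operator $w\mapsto(\langle\psi_i,w\rangle)_{i\le m}$ has squared Hilbert–Schmidt norm at most $m$. Let $H$ be the span of its first $kK$ right singular vectors, or of all of them if there are fewer. Write $\psi_i=\psi_i'+\psi_i''$ with $\psi_i'\in H$ and $\psi_i''\perp H$. Then
$$
\Big\|\sum_iz_i\psi_i''\Big\|^2\le\frac m{kK}\sum_iz_i^2\qquad\text{for all }z\in\mathbb R^m. \tag{2}
$$
The canonical metric of the process in the lemma is at most $d_1+d_2$, where
$$
d_1(u,\tilde u)^2=\sum_i\max_a\langle\psi_i',u_a-\tilde u_a\rangle^2,\qquad
d_2(u,\tilde u)^2=\sum_{i,a}\langle\psi_i'',u_a-\tilde u_a\rangle^2 .
$$
By Theorem 7(a), it suffices to bound $\gamma_2$ for each of these.

*The principal directions.* Projecting each $u_a$ onto $H$ preserves $d_1$. It maps $\mathcal U_K(\rho)$ into the Euclidean unit ball $T$ of $H^k$, a space of dimension at most $D=k^2K$. On this space $d_1$ is induced by the seminorm $|\!|\!|u|\!|\!|=(\sum_i\max_a\langle\psi_i',u_a\rangle^2)^{1/2}$.

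For a standard Gaussian vector $G$ in $H^k$, each $\langle\psi_i',G_a\rangle$ has variance at most one. Hence $\mathbb E|\!|\!|G|\!|\!|\le C\ell$, where $\ell=\sqrt{m\log k}$. Adding a small multiple of the Euclidean norm, we may assume that $|\!|\!|\cdot|\!|\!|$ is a norm.

Let $j_0=\lceil\log_2D\rceil$. For $j\le j_0$, form $T_j$ by taking one point from each cell of the $j$th partition in Theorem 7(c). By Theorem 7(b) and Cauchy–Schwarz,
$$
\sum_{j\le j_0}2^{j/2}d_1(u,T_j)\le C\ell\sqrt{j_0+1}\qquad\text{for all }u\in T.
$$
For $j>j_0$, start from a cover of $T$ by $N_{j_0}$ balls of radius $C\ell2^{-j_0/2}$. By the volume bound, each of these can be covered by $N_{j-1}$ balls whose radius is $3\cdot2^{-2^{j-1}/D}$ times as large. Since $N_{j_0}N_{j-1}\le N_j$, we obtain sets $T_j\subseteq T$ with
$$
\sum_{j>j_0}2^{j/2}d_1(u,T_j)\le C\ell\sum_{s\ge1}2^{s/2}\,2^{-2^{s-1}}\le C\ell .
$$
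Thus $\gamma_2(\mathcal U_K(\rho),d_1)\le C\sqrt{m\log k\,\log(kK)}$.

*The remainder.* Let $G_1,\dots,G_m$ be independent standard Gaussian vectors in $\mathbb R^k$, and put $\zeta(y)=\sum_i\psi_i''(y)G_i$. The process $Z_u=\int\zeta(y)\cdot u(y)\,d\rho(y)$ has canonical metric $d_2$. If $u$ is built from the vectors $v=(v_1,\dots,v_K)$, then Cauchy–Schwarz gives
$$
Z_u\le F_v:=\Big(\int\max_b\big(\zeta(y)\cdot v_b\big)^2d\rho(y)\Big)^{1/2}.
$$
Fix $v$. Each $\zeta(y)\cdot v_b$ is Gaussian with variance at most $\sum_i\psi_i''(y)^2$, so $\mathbb EF_v^2\le Cm\log(2K)$. As a function of $(G_1,\dots,G_m)$, the quantity $F_v$ is a seminorm bounded by $(\int|\zeta|^2d\rho)^{1/2}$. By (2), it is therefore $\sqrt{m/(kK)}$-Lipschitz.

Take a $k^{-1/2}$-net of the unit ball of $\mathbb R^k$ with at most $(3\sqrt k)^k$ points. Moving every $v_b$ to the net changes $F_v$ by at most $k^{-1/2}(\int|\zeta|^2d\rho)^{1/2}$, whose expectation is at most $\sqrt m$. Gaussian concentration over the at most $(3\sqrt k)^{kK}$ resulting tuples yields
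$$
\mathbb E\sup_vF_v\le\sqrt m+C\sqrt{m\log(2K)}+\sqrt{\frac{2m}{kK}\,kK\log(3\sqrt k)}\le C\sqrt{m\log(kK)}.
$$
By Theorem 7(a), the same bound holds for $\gamma_2(\mathcal U_K(\rho),d_2)$. ∎

### B.2 The empirical process

From now on $Y=V^{r-1}\cup\{*\}$ and $K=k^{r-1}+1$. For $x\in V$, define $\psi_x(y)=W(x,y)$ on $V^{r-1}$ and $\psi_x(*)=1$. For a finite measure $\pi$ on $V$, put $\rho_\pi=\pi^{\otimes(r-1)}+\delta_*$ and
$$
\mathcal F(\pi)=\Big\{x\mapsto\max_{a\in[k]}\int\psi_xu_a\,d\rho_\pi\ :\ u\in\mathcal U_K(\rho_\pi)\Big\}.
$$
This class contains zero. If $\pi'\le\pi$, then $\mathcal F(\pi')\subseteq\mathcal F(\pi)$, as one sees by multiplying each $w_b$ by the density $d\rho_{\pi'}/d\rho_\pi\le1$. Define
$$
\Gamma(S)=\sup_{f\in\mathcal F(P+P_S)}|P_Sf-Pf|.
$$

**Lemma 10.** $\mathbb E\,\Gamma(S)\le C_r\log k/\sqrt n$.

*Proof.* We may assume $n<N$. Fix $S$ and put $\pi=P+P_S$. Form $B\subseteq S$ by keeping each vertex independently with probability $1/2$, and let
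$$
A=S\setminus B,\qquad\pi_B=P+\frac2n\sum_{z\in B}\delta_z\le2\pi .
$$
Let $f\in\mathcal F(\pi)$ be given by the map $u$, and put $f^B(x)=\max_a\int\psi_xu_a\,d\rho_{\pi_B}$. Since $\rho_{\pi_B}\le2^{r-1}\rho_\pi$, we have $f^B\in2^{(r-1)/2}\mathcal F(\pi_B)$.

We first show that
$$
\mathbb E_B|f^B(x)-f(x)|\le C_r/\sqrt n\qquad\text{for every }x\in V. \tag{3}
$$
The weights $\pi_B(z)$ are independent with means $\pi(z)$, and $W$ vanishes on tuples with a repeated vertex. Hence the random vector $\int\psi_xu\,d\rho_{\pi_B}\in\mathbb R^k$ has mean $\int\psi_xu\,d\rho_\pi$. Changing whether $z$ belongs to $B$ moves this vector by at most
$$
D_z=\frac{2^{r-1}}n\sum_{i=1}^{r-1}\ \sum_{y\in V^{r-1}:\,y_i=z}|u(y)|\prod_{l\ne i}\pi(y_l).
$$
Apply Cauchy–Schwarz, using $\pi(V)=2$ and $1/n\le\pi(z)$ for $z\in S$. This gives
$$
\sum_{z\in S}D_z^2\le\frac{C_r}n\int|u|^2d\rho_\pi\le\frac{C_r}n .
$$
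The Efron–Stein inequality now proves (3), since the maximum of the coordinates is $1$-Lipschitz.

Write $S^c=V\setminus S$. We have
$$
P_Sf-Pf=\frac{|S^c|}N(P_Sf-P_{S^c}f)=\frac2n\,\mathbb E_B\Big[\frac{|S^c|}N\sum_{x\in A}\big(f(x)-P_{S^c}f\big)\Big].
$$
By (3), replacing $f$ by $f^B$ on the right costs at most $C_r/\sqrt n$. Moreover, $V\setminus B$ is the disjoint union of $A$ and $S^c$, so
$$
\frac{|S^c|}N\sum_{x\in A}\big(f^B(x)-P_{S^c}f^B\big)=\frac{|V\setminus B|}N\sum_{x\in A}\big(f^B(x)-P_{V\setminus B}f^B\big).
$$
Taking the supremum over $f$ and then the expectation over $S$, we obtain
$$
\mathbb E\,\Gamma(S)\le\frac{C_r}{\sqrt n}+\frac{C_r}n\,\mathbb E\sup_{f\in\mathcal F(\pi_B)}\Big|\sum_{x\in A}\big(f(x)-P_{V\setminus B}f\big)\Big|. \tag{4}
$$

Now condition on $B$ alone. The class $\mathcal F(\pi_B)$ is then fixed, and $A$ is a uniformly random subset of $V\setminus B$ of size $m=n-|B|$. Apply Theorem 6(a), symmetrize, and replace the random signs by Gaussians. Because the class contains zero, the conditional expectation of the supremum in (4) is at most
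$$
C\,\mathbb E\sup_{f\in\mathcal F(\pi_B)}\sum_{i=1}^mg_if(X_i),
$$
where the $X_i$ are independent and uniform on $V\setminus B$. We have $\int\psi_x^2\,d\rho_{\pi_B}\le3^{r-1}+1$ and $\log(kK)\le C_r\log k$. Lemma 9 thus bounds the last display by $C_r\sqrt n\log k$. ∎

### B.3 Changing the vertex distribution

A *labeled measure* is a probability measure $\mu$ on $V\times[k]$. Its two marginals are its *vertex distribution* and its vector of *sizes* $\alpha(\mu)$. For signed measures $\mu_1,\dots,\mu_r$ on $V\times[k]$, define
$$
\Lambda(\mu_1,\dots,\mu_r)_{a_1\dots a_r}=\sum_{x\in V^r}W(x)\prod_{i=1}^r\mu_i(x_i,a_i),\qquad\beta(\mu)=\Lambda(\mu,\dots,\mu).
$$
A labeling $\sigma$ of $R$ corresponds to the uniform measure on $\{(x,\sigma(x)):x\in R\}$, which has the same profile. For probability measures $\lambda,\lambda'$ on $V$, put
$$
\Delta_\pi(\lambda,\lambda')=\sup_{f\in\mathcal F(\pi)}|\lambda f-\lambda'f|.
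$$

**Lemma 11.** *Let $\mu$ have sizes $\alpha$ and vertex distribution $\lambda\le\pi$. For every probability measure $\lambda'$ on $V$, there is a labeled measure $\nu$ with sizes $\alpha$ and vertex distribution $\lambda'$ such that*
$$
\|\Lambda(\nu-\mu,\mu,\dots,\mu)\|_\alpha\le2\sqrt k\,\Delta_\pi(\lambda,\lambda').
$$

*Proof.* The map $L(\nu)=(\alpha(\nu),\Lambda(\nu,\mu,\dots,\mu))$ is linear. Hence the image $\mathcal C$ of the labeled measures with vertex distribution $\lambda'$ is compact and convex.

For $b\in[k]^{r-1}$, write $\omega_b=\prod_i\omega_{b_i}$ and $\alpha_b=\prod_i\alpha_{b_i}$. By duality, the $\|\cdot\|_\alpha$-distance from $L(\mu)$ to $\mathcal C$ equals
$$
\langle(z,J),L(\mu)\rangle-\max_{M\in\mathcal C}\langle(z,J),M\rangle \tag{5}
$$
for some pair $(z,J)$ with $\sum_a\omega_az_a^2+\sum_{a,b}\omega_a\omega_bJ_{ab}^2\le1$.

Let $J_b=(J_{ab})_{a\in[k]}\in\mathbb R^k$ and $\varphi_b(y)=\prod_i\mu(b_i\mid y_i)$, choosing the conditional laws arbitrarily where $\lambda$ vanishes. Define $u(*)=z$ and $u(y)=\sum_b\varphi_b(y)J_b$. Then, for every $\nu$,
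$$
\langle(z,J),L(\nu)\rangle=\sum_{x,a}\nu(x,a)\int\psi_xu_a\,d\rho_\lambda .
$$
Put $f(x)=\max_a\int\psi_xu_a\,d\rho_\lambda$. The first term in (5) is at most $\lambda f$, and the maximum in (5) equals $\lambda'f$.

The map $u$ is built from the $K$ directions of the vectors $z$ and $J_b$. Jensen's inequality, together with $\alpha_b\le\omega_b$ and $k\omega_a\ge1$, gives
$$
|z|^2+\int\Big(\sum_b\varphi_b|J_b|\Big)^2d\lambda^{\otimes(r-1)}\le|z|^2+\sum_b\alpha_b|J_b|^2\le k .
$$
Thus $f\in\sqrt k\,\mathcal F(\lambda)\subseteq\sqrt k\,\mathcal F(\pi)$. Consequently, some $\nu'$ with vertex distribution $\lambda'$ satisfies
$$
\|L(\nu')-L(\mu)\|_\alpha\le\sqrt k\,\Delta_\pi(\lambda,\lambda'). \tag{6}
$$

It remains to correct the sizes $\alpha'=\alpha(\nu')$. For each $a$ with $\alpha_a'>\alpha_a$, multiply $\nu'(\cdot,a)$ by $\alpha_a/\alpha_a'$. At each vertex, distribute the removed mass among the labels in proportion to $(\alpha_a-\alpha_a')_+$. The resulting measure $\nu$ has vertex distribution $\lambda'$ and sizes $\alpha$.

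For each $a$, the measure $\nu(\cdot,a)-\nu'(\cdot,a)$ has constant sign and total mass $\alpha_a-\alpha_a'$. Therefore
$$
|\Lambda(\nu-\nu',\mu,\dots,\mu)_{ab}|\le|\alpha_a-\alpha_a'|\,\alpha_b .
$$
Since $\sum_b\alpha_b^2/\omega_b\le1$, this array has norm at most $\|\alpha-\alpha'\|_\alpha$. The lemma follows from (6) and the triangle inequality. ∎

**Lemma 12.** *Let $\mu$ have sizes $\alpha$ and vertex distribution $\lambda$. Let $\lambda'$ be a probability measure on $V$ and let $t\in(0,1]$. Assume that $\lambda\le\pi$ and $(1-t)\lambda+t\lambda'\le\pi$. Then there is a labeled measure $\nu$ with sizes $\alpha$ and vertex distribution $\lambda'$ such that*
$$
\big\|\beta\big((1-t)\mu+t\nu\big)-\beta(\mu)\big\|_\alpha\le2r\sqrt k\;t\,\Delta_\pi(\lambda,\lambda').
$$

*Proof.* Write $\Delta=\Delta_\pi(\lambda,\lambda')$ and suppose first that $t<1$. For a large integer $M$, define $h$ by $(1-h)^M=1-t$, and put $\eta_j=(1-h)^j$.

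We construct $\mu_0=\mu,\mu_1,\dots,\mu_M$ so that $\mu_j$ has sizes $\alpha$ and vertex distribution $\lambda_j=\eta_j\lambda+(1-\eta_j)\lambda'$. Each $\lambda_j$ is a convex combination of $\lambda$ and $(1-t)\lambda+t\lambda'$, so $\lambda_j\le\pi$. Also, $\Delta_\pi(\lambda_j,\lambda')=\eta_j\Delta$. Given $\mu_j$, take $\nu_j$ from Lemma 11 and set
$$
\mu_{j+1}=\mu_j+h(\nu_j-\mu_j).
$$

Expand $\beta(\mu_{j+1})$ by multilinearity. Since $W$ is symmetric, the $r$ terms that are linear in $h$ all have the same norm. If every argument of $\Lambda$ is a labeled measure with sizes $\alpha$, then its entries lie in $[0,\prod_i\alpha_{a_i}]$ and its norm is at most one. The higher-order terms therefore have total norm at most $\sum_{s\ge2}\binom rs(2h)^s\le3^rh^2$. Hence
$$
\|\beta(\mu_{j+1})-\beta(\mu_j)\|_\alpha\le2r\sqrt k\,h\eta_j\Delta+3^rh^2 .
$$
We have $\sum_{j<M}h\eta_j=t$. Furthermore, $\mu_M=(1-t)\mu+t\nu$, where $\nu$ is a convex combination of the $\nu_j$. This $\nu$ satisfies the claim up to the error $3^rMh^2$, which tends to zero as $M\to\infty$.

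The labeled measures with the two prescribed marginals form a compact set, so a limit point satisfies the claim exactly. The case $t=1$ follows by letting $t\uparrow1$ and using compactness again. ∎

### B.4 Rounding and the proofs of the theorems

**Lemma 13.** *Let $\mu$ have sizes $\alpha$ and vertex distribution $P_R$, where $m=|R|\ge k$. Draw labels $\sigma(x)\sim\mu(\cdot\mid x)$ independently for $x\in R$. Then*
$$
\mathbb E\,\big\|\Pi(\sigma)-(\alpha,\beta(\mu))\big\|_\alpha^2\le C_rk/m .
$$

*Proof.* Every standard basis vector of $\mathbb R^k$ has $\|\cdot\|_\alpha$-norm at most $\sqrt k$. By independence, $\mathbb E\|\alpha(\sigma)-\alpha\|_\alpha^2\le k/m\le1$. We also have $\|\alpha\|_\alpha\le1$, and changing one label changes $\|\alpha(\sigma)\|_\alpha$ by at most $2\sqrt k/m$. The bounded differences inequality thus gives $\mathbb E\|\alpha(\sigma)\|_\alpha^{2r-2}\le C_r$.

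Since $W$ vanishes on tuples with repetitions, $\mathbb E\beta(\sigma)=\beta(\mu)$. Let $\beta^x$ be the contribution to $\beta(\sigma)$ of the tuples that contain $x$. The tuples with $x$ in the first position contribute an array with entries between $0$ and $m^{-1}\mathbf 1\{a_1=\sigma(x)\}\prod_{i\ge2}\alpha_{a_i}(\sigma)$. Summing over the $r$ positions,
$$
\|\beta^x\|_\alpha\le\frac{r\sqrt k}m\,\|\alpha(\sigma)\|_\alpha^{r-1}.
$$
The array $\beta(\sigma)-\beta^x$ does not depend on $\sigma(x)$. The Efron–Stein inequality, applied to each entry, yields
$$
\mathbb E\|\beta(\sigma)-\beta(\mu)\|_\alpha^2\le\sum_{x\in R}\mathbb E\|\beta^x\|_\alpha^2\le C_rk/m .\qquad∎
$$

*Proof of Theorem 1.* We may assume $n<N$. Fix $S$ and let $\pi=P+P_S$.

Given a labeling $\sigma$ of $S$, apply Lemma 12 to its labeled measure with $\lambda=P_S$, $\lambda'=P_{V\setminus S}$ and $t=1-n/N$. Here $(1-t)\lambda+t\lambda'=P$ and $t(\lambda-\lambda')=P_S-P$. We obtain a labeled measure with vertex distribution $P$ and sizes $\alpha(\sigma)$, whose array $\beta$ is within $2r\sqrt k\,\Gamma(S)$ of $\beta(\sigma)$. On $S$ its labels are deterministic and equal to $\sigma$. Rounding by Lemma 13 therefore produces an extension of $\sigma$.

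Given a labeling $\tau$ of $V$, apply Lemma 12 with $\lambda=P$, $\lambda'=P_S$ and $t=1$, and round on $S$. Together, the two constructions show that, for every $S$,
$$
\max\{\mathrm{Up}(S),\mathrm{Down}(S)\}\le2r\sqrt k\,\Gamma(S)+C_r\sqrt{k/n}.
$$
Lemma 10 completes the proof. ∎

*Proof of Theorem 2.* Any two profiles are within $\|\cdot\|_1$-distance $4$, so we may assume $n\ge k$. Define $\mathrm{Up}_1$ and $\mathrm{Down}_1$ as in Section 3, but with the norm $\|\cdot\|_1$, and let $g(S)$ be their maximum. By (1) and Theorem 1, $\mathbb Eg(S)\le C_r\sqrt{k/n}\,\log k$.

Replacing a vertex of $S$ by another vertex with the same label changes the profile by at most $r/n$. To keep an extension consistent with the new sample, it suffices to relabel the new vertex in $V$. This changes the population profile by at most $(2r+2)/N$. Thus one exchange changes $g$ by at most $(3r+2)/n$, and Theorem 6(b) gives the claim. ∎

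## Appendix C. Proofs for Section 4

*Proof of Theorem 4.* The function
$$
\Phi(\alpha,\beta)=\min_{(\alpha',\beta')\in\mathcal Q_N}\big(r\|\alpha-\alpha'\|_1+\|\beta-\beta'\|_1\big)
$$
is $r$-Lipschitz, and $\widehat D(\mathcal Q)=\Phi_S^*$. By Corollary 3, it suffices to prove that $\Phi_V^*=\mathrm{dist}(W,\mathcal Q)$.

Suppose $W'$ has the property, with witness $\tau$. The profiles of $\tau$ in $W$ and in $W'$ have the same sizes. Their arrays $\beta$ differ in $\|\cdot\|_1$ by at most the distance between $W$ and $W'$. Hence $\Phi_V^*\le\mathrm{dist}(W,\mathcal Q)$.

Conversely, take a labeling $\tau$ of $V$ and a profile $(\alpha',\beta')\in\mathcal Q_N$. Relabeling $N\|\alpha(\tau)-\alpha'\|_1/2$ vertices gives a labeling $\tau'$ with sizes $\alpha'$. Each vertex lies in at most $rN^{r-1}$ tuples, so
$$
\|\beta(\tau')-\beta(\tau)\|_1\le r\|\alpha(\tau)-\alpha'\|_1 .
$$
For each multiset of $r$ labels, add or delete edges of that type until their number is the one prescribed by $\beta'$. This is possible because $(\alpha',\beta')$ is realized on $N$ vertices. The new hypergraph has the property and lies at distance exactly $\|\beta(\tau')-\beta'\|_1$ from $W$. The triangle inequality now gives $\mathrm{dist}(W,\mathcal Q)\le\Phi_V^*$.

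For testing, estimate the distance to within $\varepsilon/3$ and accept if the estimate is below $\varepsilon/2$. ∎

We now construct the property used in Theorem 5. Choose $s\ge2$ with $2^s\le k<2^{s+1}$. Put $I=\mathbb F_2^s\setminus\{0\}$ and $q=|I|=2^s-1$. A graph has the property $\mathcal Q_\theta$ if its vertices can be divided into parts $V_0$ and $(V_a)_{a\in I}$ such that:

- $|V_0|\le\theta N$, and $|V_a|\le N/q$ for all $a\in I$;
- there is no edge between $V_a$ and $V_b$ whenever $a,b\in I$ and $a\cdot b=0$, including the case $a=b$.

This is a partition property with $q+1\le k$ parts.

Let $N\ge32$ be a multiple of $q$, and let $p$ be a distribution on $I$ such that all $Np_i$ are integers. The graph $G_p$ has $Np_i$ vertices of *type* $i$. Two distinct vertices of types $i$ and $j$ are adjacent if $i\cdot j=1$.

**Lemma 14.** *If $\mathrm{tv}(p)\le\theta$, then $G_p$ has the property $\mathcal Q_\theta$. If $\mathrm{tv}(p)+\theta\le1/8$, then $\mathrm{dist}(G_p,\mathcal Q_\theta)\ge(\mathrm{tv}(p)-\theta)/32$.*

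*Proof.* For the first claim, put $\min\{Np_i,N/q\}$ vertices of type $i$ into $V_i$, and put the remaining $N\,\mathrm{tv}(p)$ vertices into $V_0$.

For the second claim, fix any partition that obeys the size constraints. Let $\kappa(i,a)$ be the fraction of vertices whose type $j$ satisfies $i\cdot j=1$ and which lie in a part $V_b$ with $b\in I$ and $a\cdot b=0$. A vertex of type $i$ placed in $V_a$ meets at least $N\kappa(i,a)-1$ forbidden edges.

Exactly $(q+1)/2$ types $j$ satisfy $i\cdot j=1$. They account for a fraction at least $\frac{q+1}{2q}-\mathrm{tv}(p)$ of the vertices. For distinct $a,a'\in I$, exactly $(q+1)/4$ indices $b$ satisfy $a\cdot b=a'\cdot b=1$. Those parts, together with $V_0$, contain a fraction at most $\frac{q+1}{4q}+\theta$ of the vertices. It follows that
$$
\kappa(i,a)+\kappa(i,a')\ge\tfrac14-\mathrm{tv}(p)-\theta\ge\tfrac18 .
$$
So for each type $i$, at most one $a\in I$ has $\kappa(i,a)<1/16$, and the corresponding part holds at most $N/q$ vertices.

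After allowing for $V_0$, at least $N(\mathrm{tv}(p)-\theta)$ vertices each meet at least $N/16-1\ge N/32$ forbidden edges. All these edges must be deleted. Since distance counts ordered pairs, the claim follows. ∎

*Proof of Theorem 5.* Put $\gamma=512\varepsilon$ and $\theta=\gamma/8$. Suppose that $\mathcal Q_\theta$ has an $\varepsilon$-tester that samples $n$ vertices.

Given an unknown distribution $p$ on $I$, let $p_i'=\frac{15}{16q}+\frac1{16}p_i$. Then $\mathrm{tv}(p')=\mathrm{tv}(p)/16$, and a sample from $p'$ can be generated from at most one sample from $p$. For a large multiple $N$ of $q$, round $p'$ to a distribution $p''$ whose entries are multiples of $1/N$. We can do this at total variation distance at most $q/N\le\gamma/16$.

If $\mathrm{tv}(p)\le\gamma$, then $\mathrm{tv}(p'')\le\theta$, so $G_{p''}$ has the property. If $\mathrm{tv}(p)\ge4\gamma$, then $\mathrm{tv}(p'')-\theta\ge\gamma/16$. For small $\varepsilon$ we also have $\mathrm{tv}(p'')+\theta\le(1+3\gamma)/16\le1/8$. Lemma 14 then gives $\mathrm{dist}(G_{p''},\mathcal Q_\theta)\ge\gamma/512=\varepsilon$.

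Now draw $n$ independent types from $p'$, attach them to $n$ distinct random vertex names, and run the tester on the resulting graph. This input is within total variation distance $(n^2+nq)/N$ of a vertex sample from a randomly permuted copy of $G_{p''}$. For large $N$, we therefore distinguish $\mathrm{tv}(p)\le\gamma$ from $\mathrm{tv}(p)\ge4\gamma$ with probability at least $3/5$. A constant number of repetitions raises this probability to $4/5$. Since $q\ge k/4$, Theorem 8 gives $n\ge ck/(\varepsilon^2\log k)$. ∎
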